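# Sharp Localization and Joint Uncorrelation for Flexible-bandwidth Needlets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the localization and uncorrelation theorems of Durastanti, Marinucci and Todino for flexible-bandwidth needlets on $\mathbb S^d$, $d\ge2$. Under their assumptions, both bounds gain the factor $(1+S_j\sin\theta)^{-(d-1)/2}$, where $S_j$ is the central multipole and $\theta$ is the angle. When the bandwidths diverge and consecutive ones are comparable, the new bounds are optimal for each finite order of smoothness. For such bandwidths we also study whole correlation matrices, for spectra that are only known to be comparable to a power law. Suppose that the bandwidth is $O(S_j^{1-\gamma})$ for some $\gamma>0$. At high frequency, the largest number of coefficients whose correlation matrix is within $\varepsilon$ of the identity in operator norm, for all these spectra at once, is then of exact order $\varepsilon^2$ times the dimension of the band.

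- **Keywords and Phrases:** Needlets, spherical random fields, localization, correlation matrices, random paving.
- **AMS Classification:** 60G60; 42C40, 62M40, 60B20.

## 1 Introduction

In Cosmology and the geosciences, a random field on the sphere is often observed only once, and inference must rely on its high frequencies. Needlets, the spherical wavelets of Narcowich, Petrushev and Ward [10], suit this setting because their coefficients at distinct points decorrelate as the frequency grows [1]. Durastanti, Marinucci and Todino [5] extended the construction to multipole bands of general width and proved localization and uncorrelation theorems for it. Starting from those estimates, later work classified the possible bands [4] and treated Poisson fields [3].

The estimates in [5] give no decay at distances below the reciprocal of the bandwidth. For a narrow band this distance spans many wavelengths, so they certify far fewer uncorrelated coefficients than there are spherical harmonics in the band. We find the missing decay, and then determine how many coefficients of a narrow band can be jointly uncorrelated when the spectrum is unknown.

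### 1.1 Background and Notation

Let $d\ge2$ and $\eta=(d-1)/2$, and let $\omega_d$ be the measure of $\mathbb S^d$. The spherical harmonics of degree $\ell$ have a real orthonormal basis $\{Y_{\ell,m}\}$ of cardinality $N_\ell=N(\ell)$, where $N(\cdot)$ is a polynomial of degree $d-1$. Let $R_\ell$ be the Gegenbauer polynomial of parameter $\eta$, normalized by $R_\ell(1)=1$. Then
$$\sum_mY_{\ell,m}(x)Y_{\ell,m}(y)=\omega_d^{-1}N_\ell R_\ell(\langle x,y\rangle),\qquad |R_\ell|\le1\ \text{ on }[-1,1].$$

As in [5], we fix scales $1=S_0<S_1<\cdots$ whose *bandwidths* $h_j=S_j-S_{j-1}$ are nondecreasing. Put
$$\Lambda_j=[S_{j-1},S_{j+1}],\qquad \mathcal N_j=S_{j+1}^d-S_{j-1}^d .$$

**Assumption 1.1.** For $j\ge1$, the real window $b_j\in C^\infty(\mathbb R)$ is supported in $\Lambda_j$, with $b_j(S_j)=1$ and $|b_j^{(k)}|\le K(k)h_j^{-k}$ for all $k\geq0$. Moreover $\sum_{j\ge0}b_j^2=1$ on $[1,\infty)$, where $b_0$ vanishes on $[S_1,\infty)$.

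The needlet kernel is
$$\Psi_j(\cos\theta)=\omega_d^{-1}\sum_\ell b_j(\ell)N_\ell R_\ell(\cos\theta).$$
For a centred isotropic field $f$ with angular power spectrum $\{C_\ell\}$, let $\beta_j(x)=\int f(y)\Psi_j(\langle x,y\rangle)\,dy$. The correlation of $\beta_j$ at geodesic distance $\theta$ is
$$\rho_j(\theta)=\frac1{V_j}\sum_\ell b_j^2(\ell)C_\ell N_\ell R_\ell(\cos\theta),\qquad V_j=\sum_\ell b_j^2(\ell)C_\ell N_\ell .$$
These sums are finite, so no summability of the spectrum will be needed.

**Assumption 1.2 (of order $M\ge0$).** For some $\alpha\in\mathbb R$ and $\beta\in[0,1]$ we have $C_\ell=\ell^{-\alpha}g(\ell)$, where for $u\ge1$
$$0<g_1\le g(u)\le g_2,\qquad |g^{(k)}(u)|\le K'(k)u^{-(1-\beta)k}\quad(1\le k\le M),$$
with positive constants $K'(k)$. For $M=0$ no smoothness is required, and we set $\beta=1$.

In [5] this is assumed for all $M$, with $\alpha>2$ and $\beta<1$. The two main results there state that, for all sufficiently large even $M$,
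$$|\Psi_j(\cos\theta)|\le \frac{C\,\mathcal N_j}{(\min\{S_{j-1},h_j\}\,\theta)^{M}},\qquad \rho_j(\theta)\le \frac{C}{(\min\{S_{j-1}^{1-\beta},h_j\}\,\theta)^{M}}. \tag{1.1}$$

We call the scales *regular* if $h_j\to\infty$ and $\sup_jh_{j+1}/h_j<\infty$. Examples are $S_j=B^j$ with $B>1$ and $S_j=(j+1)^p$ with $p>1$. For regular scales $S_{j-1}\asymp S_{j+1}$, and for large $j$ the band has dimension $\sum_{\ell\in\Lambda_j}N_\ell\asymp\mathcal N_j\asymp S_j^{d-1}h_j$.

Constants $c,C>0$ may depend on $d$, on the scale sequence and on the parameters in the hypotheses. They never depend on $j$, $\theta$ or $\varepsilon$. For matrices, $\|\cdot\|$ is the operator norm.

### 1.2 Main Results

The first two theorems hold for every scale sequence as above, regular or not.

**Theorem 1.3 (Localization).** Under Assumption 1.1, for every integer $M\ge0$, all $j\ge1$ and all $\theta\in[0,\pi]$,
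$$|\Psi_j(\cos\theta)|\le C\,\frac{\mathcal N_j}{(1+S_{j+1}\sin\theta)^{\eta}\,(1+h_j\theta)^{M}}. \tag{1.2}$$

**Theorem 1.4 (Uncorrelation).** Let Assumption 1.1 and Assumption 1.2 of order $M$ hold, and put $w_j=\min\{h_j,S_j^{1-\beta}\}$. For all $j\ge1$ with $V_j>0$ and all $\theta\in[0,\pi]$,
$$|\rho_j(\theta)|\le C\,\frac{1}{(1+S_j\sin\theta)^{\eta}\,(1+w_j\theta)^{M}}. \tag{1.3}$$

For regular scales and $M\ge1$, these constants involve only derivatives of order at most $M$. With that information, neither bound can be improved. Since the kernels oscillate, the statement allows the angle to move by a bounded number of wavelengths.

**Theorem 1.5 (Optimality).** Let the scales be regular, fix $M\ge1$, $\alpha$ and $\beta$, and let $j$ be large.

1. For every $\theta\in[0,\pi]$ there is $\theta'\in[0,\pi]$, with $|\theta'-\theta|\le C/S_j$, at which each of (1.2) and (1.3) is reversed, with $c$ in place of $C$, for a suitable choice of windows and spectrum. These choices may depend on $j$ and $\theta$. They satisfy Assumptions 1.1 and 1.2 with $g_1$, $g_2$ and $K(k),K'(k)$, $k\le M$, independent of $j$ and $\theta$.
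2. If $\theta\le c/h_j$, both reverse inequalities hold at some $\theta'$ with $|\theta'-\theta|\le C/S_j$ for *all* nonnegative windows and *all* spectra satisfying the assumptions.

We next pass from pairs of coefficients to large families. For a finite set $X\subset\mathbb S^d$, let $\Gamma_j(X)$ be the correlation matrix of $\{\beta_j(x)\}_{x\in X}$. Fix the windows and the parameters in Assumption 1.2, with $g_1<g_2$, and define
$$n_j(\varepsilon)=\max\big\{\operatorname{card}X:\ \|\Gamma_j(X)-I\|\le\varepsilon\text{ for every spectrum satisfying Assumption 1.2}\big\}.$$
Let $\{\xi_{j,k},\lambda_{j,k}\}_k$ be any cubature rule with positive weights that is exact for products of two harmonics of degree at most $S_{j+1}$. The discrete needlet coefficients are $\beta_{j,k}=\sqrt{\lambda_{j,k}}\,\beta_j(\xi_{j,k})$.

**Theorem 1.6 (Joint uncorrelation).** Let the scales be regular, let Assumption 1.1 hold, and fix $\gamma\in(0,1)$. For every $\varepsilon\in(0,1)$ and all $j\ge j_0(\varepsilon)$,
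$$c\,\varepsilon^2\min\{\mathcal N_j,S_j^{d-\gamma}\}\ \le\ n_j(\varepsilon)\ \le\ C\Big\{\varepsilon^2+\big(S_j^{1-\beta}/h_j\big)^d\Big\}\mathcal N_j. \tag{1.4}$$
The lower bound is attained by a subset of the cubature points and requires no smoothness of $g$.

In particular, suppose that $h_j=O(S_j^{1-\gamma})$ and $S_j^{1-\beta}=o(h_j)$; the second condition is automatic if $M=0$. Then, for all $j$ large enough in terms of $\varepsilon$,
$$c\,\varepsilon^2\mathcal N_j\le n_j(\varepsilon)\le C\varepsilon^2\mathcal N_j. \tag{1.5}$$

### 1.3 Discussion

- **Comparison with (1.1).** Theorems 1.3 and 1.4 imply (1.1). For regular scales, the gain at $\theta=1/h_j$ is of order $(h_j/S_j)^\eta$. Integrating (1.2) then gives $\|\Psi_j\|_{L^1}\le C(S_j/h_j)^\eta$, the square root of the bound that follows from (1.1) and $|\Psi_j|\le C\mathcal N_j$. We also remove the dependence on $S_{j-1}$, which matters when $S_j/S_{j-1}\to\infty$.

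- **The distance needed for uncorrelation.** By (1.3), correlations vanish as soon as $S_j\sin\theta\to\infty$, whatever the bandwidth and the smoothness of the spectrum. The larger separation used in [5] is needed only for rapid decay. Periodic oscillations such as $g(u)=2+\sin(u/u_0)$, which have $\beta=1$, are now covered.

- **The number of coefficients.** Under the conditions for (1.5), sets of prescribed cardinalities $n_j$ can have $\|\Gamma_j-I\|\to0$, uniformly in the spectrum, if and only if $n_j=o(\mathcal N_j)$. For sufficiency, let $\varepsilon\to0$ slowly and pass to subsets. By comparison, (1.1) certifies pairwise uncorrelation of $O(w_j^d)$ coefficients. For $d=2$ and $S_j=(j+1)^2$ this is $O(S_j)$, whereas $\mathcal N_j\asymp S_j^{3/2}$.

- **Earlier kernel estimates.** The exponent $\eta$ is classical for a single Gegenbauer polynomial [15] and for spectral clusters [14]. Related asymptotics are known for sharp frequency cut-offs [9, 17] and for dilates of a fixed filter [20]. Our pointwise bounds combine these classical ideas with summation by parts, uniformly in the band and up to the antipode. A different refinement, subexponential decay for special windows in the standard case, is due to Ivanov, Petrushev and Xu [6].

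- **Earlier selection results.** For one known spectrum, choosing $X$ is a paving problem of the kind treated in [2, 8, 18]. The theorem of Ravichandran and Srivastava [13] for $k$ matrices retains a proportion of order $\varepsilon^2/k$ of the indices. Here the spectrum has about $h_j$ free parameters, and the point of (1.5) is that they cost only a constant factor. The proof uses the polynomial extrapolation of Bourgain and Tzafriri [2, 18], Maurey's empirical method [12], and theorems from [8, 16, 19] stated below.

- **What remains open.** We claim no optimality for non-regular scales. For $S_j=B^j$, (1.4) gives $n_j(\varepsilon)=S_j^{d-o(1)}$ but not the exact order.

### 1.4 Two Simple Applications

Let the field be Gaussian, and let $X$ be a set of $n$ cubature points given by Theorem 1.6.

a) Any two square-integrable statistics computed from disjoint subsets of $\{\beta_j(x)\}_{x\in X}$ have correlation at most $\varepsilon/(1-\varepsilon)$. This is immediate for linear statistics, and for Gaussian vectors the maximal correlation is attained by linear statistics [7].

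b) Consider the goodness-of-fit statistic of [5],
$$I_j=\frac1{\sqrt{2n}}\sum_{x\in X}\Big\{\frac{\beta_j^2(x)}{\mathbb E\beta_j^2(x)}-1\Big\}.$$
It equals $(2n)^{-1/2}\sum_it_i(Z_i^2-1)$, where the $Z_i$ are independent standard Gaussians and the $t_i\in[1-\varepsilon,1+\varepsilon]$ are the eigenvalues of $\Gamma_j(X)$. It is therefore within $\varepsilon$ in $L^2$ of a standardized $\chi^2_n$ variable.

### 1.5 Plan of the Paper

Sections 2, 3 and 4 prove Theorems 1.3, 1.4 and 1.6, respectively. The Appendix constructs extremal windows and spectra and proves Theorem 1.5.

## 2 Localization Properties

We first write $R_\ell$ as a wave whose amplitude is smooth in $\ell$. Put $\phi_u(\theta)=(u+\eta)\theta-\pi\eta/2$.

**Lemma 2.1.** For $0<\theta\le\pi/2$ there are smooth functions $r_\theta,A_\theta$ on $(0,\infty)$ such that, for $\ell\ge1$ and $k\ge0$,
$$R_\ell(\cos\theta)=r_\theta(\ell)=\operatorname{Re}\{e^{i(\ell+\eta)\theta}A_\theta(\ell)\},$$
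$$|r_\theta^{(k)}(u)|\le C\theta^k\quad(u>0),\qquad |A_\theta^{(k)}(u)|\le C(k)(u\theta)^{-\eta}u^{-k}\quad(u\theta\ge1).$$
Moreover, uniformly for $\theta\in[0,\pi]$ and with a constant $c_d>0$,
$$|R_\ell(\cos\theta)|\le C(1+\ell\sin\theta)^{-\eta}, \tag{2.1}$$
$$R_\ell(\cos\theta)=c_d(\ell\sin\theta)^{-\eta}\{\cos\phi_\ell(\theta)+o(1)\}\quad\text{as }\ell\sin\theta\to\infty. \tag{2.2}$$

*Proof.* Let $q(z)=2\cos z-2\cos\theta$. The Dirichlet–Mehler formula [11, (18.10.1)] states that $R_\ell(\cos\theta)=r_\theta(\ell)$, where
$$r_\theta(u)=c_d'(\sin\theta)^{1-2\eta}\int_{-\theta}^\theta e^{i(u+\eta)z}q(z)^{\eta-1}dz,\qquad c_d'>0.$$
The bound on $r_\theta^{(k)}$ follows from $q(z)\asymp\theta^2-z^2$.

In the half-strip $|\operatorname{Re}z|<\theta$, $\operatorname{Im}z>0$, we have $\operatorname{Re}q>0$. The integrand is holomorphic there, decays exponentially at infinity, and has at worst integrable singularities at the corners. Move the contour to the two vertical sides. Their contributions are conjugate, which gives the second representation with
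$$A_\theta(u)=-2ic_d'(\sin\theta)^{1-2\eta}\int_0^\infty e^{-(u+\eta)t}q(\theta+it)^{\eta-1}dt .$$
Since $q(\theta+it)=-4i\sinh(t/2)\sin(\theta+it/2)$, we have
$$2t\sin\theta\le|q(\theta+it)|\le2t(\theta+t)e^t.$$
Use the lower bound if $\eta=1/2$ and the upper bound if $\eta\ge1$. For $u\theta\ge1$ this yields
$$|A_\theta^{(k)}(u)|\le C\theta^{-\eta}\int_0^\infty e^{-ut}t^{k+\eta-1}(1+t/\theta)^\eta dt\le C(k)(u\theta)^{-\eta}u^{-k}.$$
After the substitution $t=v/u$, dominated convergence gives
$$A_\theta(u)=c_de^{-i\pi\eta/2}(u\sin\theta)^{-\eta}(1+o(1))\quad\text{as }u\theta\to\infty.$$
Together with $|R_\ell|\le1$, this proves (2.1) and (2.2) for $\theta\le\pi/2$. The identity $R_\ell(-x)=(-1)^\ell R_\ell(x)$ covers the other angles. ∎

**Lemma 2.2.** Let $L\ge1$ and $0<w\le L$. Let $m$ be a real function supported in an interval $J\subset[L/2,2L]$, with $|m^{(k)}|\le Dw^{-k}$ on $\mathbb R$ for $0\le k\le M$. Then
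$$\Big|\sum_\ell m(\ell)N_\ell R_\ell(\cos\theta)\Big|\le\frac{CD\,(1+|J|)\,L^{d-1}}{(1+L\sin\theta)^\eta(1+w\theta)^M}.$$

*Proof.* For $F$ supported in $J$ and $0<|z|\le\pi$, summing by parts $k$ times gives
$$\Big|\sum_\ell F(\ell)e^{i\ell z}\Big|\le|1-e^{iz}|^{-k}\sum_\ell|\Delta^kF(\ell)|\le C(1+|J|)\,|z|^{-k}\|F^{(k)}\|_\infty, \tag{2.3}$$
where $\Delta F(\ell)=F(\ell)-F(\ell-1)$. We use this with $k=0$ and $k=M$. Let $\vartheta=\min\{\theta,\pi-\theta\}\asymp\sin\theta$.

If $L\vartheta\ge2$, take $F=mNA_\vartheta$. The Leibniz rule gives $|F^{(k)}|\le CDL^{d-1}(L\vartheta)^{-\eta}w^{-k}$. The oscillating factor is $e^{i\ell\theta}$ when $\theta\le\pi/2$, and $(-1)^\ell e^{i\ell\vartheta}=e^{-i\ell\theta}$ otherwise. In both cases (2.3) proves the claim.

If $L\vartheta<2$ and $\theta\le\pi/2$, then $w\theta<2$, and $|R_\ell|\le1$ suffices.

If $L\vartheta<2$ and $\theta>\pi/2$, take $F=mNr_\vartheta$, with $r_0=1$. Then $|F^{(k)}|\le CDL^{d-1}w^{-k}$, and we apply (2.3) with $z=\pi$. ∎

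Fix a smooth real function $\chi$, supported in $[1/2,2]$, such that $\sum_L\chi(u/L)=1$ for $u\ge1$. Here and in Section 3, $L$ runs over $1,2,4,\dots$

*Proof of Theorem 1.3.* Apply Lemma 2.2 to $m(u)=b_j(u)\chi(u/L)$, with $J=\Lambda_j\cap[L/2,2L]$. Only $L\le2S_{j+1}$ contribute, and $1+|J|\le Ch_{j+1}$.

If $L\ge h_j$, we may take $w=h_j$ and $D=C$. If $L<h_j$, Taylor's formula at $S_{j-1}$ gives $|b_j^{(k)}(u)|\le K(M)h_j^{-M}u^{M-k}$ for $k\le M$. We may then take $w=L$ and $D=C(L/h_j)^M$, and
$$(L/h_j)^M(1+L\theta)^{-M}\le(1+h_j\theta)^{-M}.$$
Since $d-1=2\eta$, the two cases together give
$$|\Psi_j(\cos\theta)|\le\frac{Ch_{j+1}}{(1+h_j\theta)^M}\sum_{L\le2S_{j+1}}L^\eta\Big(\frac L{1+L\sin\theta}\Big)^\eta .$$
The last fraction increases with $L$, so the sum is at most $CS_{j+1}^{d-1}(1+S_{j+1}\sin\theta)^{-\eta}$. Finally, $h_{j+1}S_{j+1}^{d-1}\le\mathcal N_j$. ∎

## 3 Uncorrelation Properties

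The partition of unity provides a lower bound on the variance.

**Lemma 3.1.** If $h_{j+1}\ge4K(1)$, then $V_j\ge c\int_{S_j}^{S_{j+1}}u^{d-1-\alpha}du$.

*Proof.* Let $a=1/(2K(1))$; note that $K(1)\ge1$. On $[S_j,S_{j+1}]$ we have $b_j^2=1-b_{j+1}^2$ and $|b_{j+1}(u)|\le K(1)(u-S_j)/h_{j+1}$. Hence $b_j^2\ge3/4$ on $[S_j,S_j+ah_{j+1}]$, an interval of length at least 2. Thus $V_j$ is at least a constant times the integral of $u^{d-1-\alpha}$ over that interval. The change of variable $u\mapsto S_j+a(u-S_j)\in[au,u]$ completes the proof. ∎

*Proof of Theorem 1.4.* If $h_{j+1}<4K(1)$, then $w_j\theta\le C$ and $\rho_j$ is a convex combination of the $R_\ell$ with $\ell\asymp S_j$. The claim follows from (2.1). We may therefore assume that Lemma 3.1 applies.

For every fixed integer $Q\ge0$ and $k\le M$,
$$|b_j^{(k)}(u)|\le C\min\{1,u/S_j\}^Qh_j^{-k}.$$
This is clear for $u\ge S_j/2$. If $S_{j-1}\le u<S_j/2$, then $h_j\ge S_j/2$, and it follows from Taylor's formula at $S_{j-1}$.

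Put $\tau_L=\min\{1,L/S_j\}$. Lemma 2.2 applies to $m(u)=b_j^2(u)u^{-\alpha}g(u)\chi(u/L)$ with
$$D=C\tau_L^QL^{-\alpha},\qquad w=\min\{h_j,L^{1-\beta}\},\qquad1+|J|\le C\min\{h_{j+1},L\}.$$
Since $w\ge\tau_Lw_j$ and $L\ge\tau_LS_j$, we obtain
$$V_j|\rho_j(\theta)|\le\frac{C}{(1+S_j\sin\theta)^\eta(1+w_j\theta)^M}\sum_{L\le2S_{j+1}}\tau_L^{Q-\eta-M}\min\{h_{j+1},L\}L^{d-1-\alpha}.$$

Choose $Q\ge\eta+M+|\alpha|+1$. The terms with $L\le4S_j$ sum to at most
$$C\min\{h_{j+1},S_j\}S_j^{d-1-\alpha}\le C\int_{S_j}^{S_{j+1}}u^{d-1-\alpha}du.$$
Each remaining term is at most $C\int_{L/4}^{L/2}u^{d-1-\alpha}du$, and these intervals lie in $[S_j,S_{j+1}]$ without overlapping. By Lemma 3.1 the whole sum is at most $CV_j$. ∎

**Remark 3.2.** For regular scales only $L\asymp S_j$ occur, so $Q=0$ suffices. In that case $V_j\asymp h_jS_j^{d-1-\alpha}$ for large $j$.

## 4 Joint Uncorrelation Properties

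### 4.1 A Selection Result for Mixtures of Correlation Matrices

The lower bound in (1.4) rests on a statement about matrices. For $X\subset\{1,\dots,n\}$, let $P_X$ denote the coordinate projection.

**Proposition 4.1.** Fix $\gamma_0\in(0,1]$ and $\kappa\ge1$. Let $\delta\in(0,1)$ and $n\ge n_0(\gamma_0,\kappa,\delta)$. Let $\{\Sigma_\ell\}$ be a finite family of real positive semidefinite $n\times n$ matrices, with unit diagonal and with all other entries at most $\mu=n^{-\gamma_0}$ in modulus. Let $\{\nu_\ell\}$ be probability weights with $\|\sum_\ell\nu_\ell\Sigma_\ell\|\le\kappa$. Put
$$H_\ell=\Sigma_\ell-I,\qquad H(a)=\sum_\ell\nu_\ell a_\ell H_\ell.$$
Then there is a set $X$ of at least $\delta n/2$ indices such that
$$\|P_XH(a)P_X\|\le C\sqrt\delta\qquad\text{whenever }\max_\ell|a_\ell|\le1 .$$
The constant $C$ depends only on $\gamma_0$ and $\kappa$.

Throughout this subsection $\max_\ell|a_\ell|\le1$, and $n$ is large in terms of $\gamma_0,\kappa,\delta$. Positive semidefiniteness gives $\|H(a)\|\le\kappa+1$. A random set *of density $t$* contains each index independently with probability $t$.

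We need two lemmas. The first treats a single $a$, by the method of [2, 18].

**Lemma 4.2.** If $X$ has density $\delta$, then $\mathbb E\|P_XH(a)P_X\|\le C\sqrt\delta$ for each $a$.

*Proof.* Let $H=H(a)/(\kappa+1)$ and $p=2\lceil\log n\rceil$. For $X$ of density $t$, the function
$$F(t)=\mathbb E\operatorname{tr}(P_XHP_X)^p=\sum_{k=0}^pf_kt^k$$
is a polynomial, and $0\le F\le n$ on $[0,1]$. We first improve this bound for $t\le\mu^2$.

Let $Z_i$ be independent positive semidefinite $n\times n$ matrices of norm at most $b$. The matrix Chernoff inequality [19, Theorem 1.1] gives $\mathbb P(\|\sum Z_i\|\ge z)\le ne^{-z/b}$ for $z\ge e^2\|\sum\mathbb EZ_i\|$. By integration,
$$\Big(\mathbb E\Big\|\sum Z_i\Big\|^p\Big)^{1/p}\le C\Big(\Big\|\sum\mathbb EZ_i\Big\|+pb\Big). \tag{4.1}$$

Let $Y$ be an independent copy of $X$, and let $y_i$ be the $i$-th column of $P_YH$. Applying (4.1) to $\sum_{k\in Y}\operatorname{diag}(H_{ik}^2)_i$ shows that $\max_i\|y_i\|^2$ has $L^p$ norm at most $C(t+p\mu^2)$. Conditionally on $Y$, apply (4.1) to $\sum_{i\in X}y_iy_i^T$, whose mean has norm at most $t$. For $t\le\mu^2$ we find
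$$\big(\mathbb E\|P_XHP_Y\|^{2p}\big)^{1/p}\le Cp^2\mu^2.$$
Since $H$ has zero diagonal, $P_XHP_X=4\,\mathbb E_U[P_{X\cap U}HP_{X\setminus U}]$, where $U$ is an independent set of density $1/2$. For fixed $U$, the pair $(X\cap U,X\setminus U)$ has the law of $(X\cap U,Y\setminus U)$. Jensen's inequality therefore gives $F(t)\le n(Cp\mu)^p$ on $[0,\mu^2]$.

A polynomial of degree at most $p$ that is bounded by 1 on $[0,1]$ has coefficients at most $6^p$ in modulus, by Bernstein's growth lemma and Cauchy's estimate. The two bounds on $F$ thus imply, with $\tau=1-2k/p$,
$$|f_k|\delta^k\le n\big(C\sqrt\delta\,\big)^p\big[\delta^{-\tau/2}\min\{1,p\mu^\tau\}\big]^p .$$
As $\mu\le\sqrt\delta$, the bracket is largest at $\tau_0=\log p/\log(1/\mu)$, where it equals $\delta^{-\tau_0/2}$. This tends to 1 as $n\to\infty$. Hence $F(\delta)^{1/p}\le C\sqrt\delta$. ∎

The second lemma will reduce the supremum over $a$ to a small family. Define
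$$T(u,v)=(\langle H_\ell u,v\rangle)_\ell,\qquad\|T\|_\nu=\sum_\ell\nu_\ell|T_\ell|,$$
so that
$$\|T(u,v)\|_\nu=\max_a\langle H(a)u,v\rangle\le(\kappa+1)\|u\|\|v\|. \tag{4.2}$$
Put $L=\mu^{-1/10}$. Let $\mathcal V_s$ be the set of vectors $u\in\mathbb R^n$ with $\|u\|\le1$, $\|u\|_\infty^2\le1/s$ and at most $Ls$ nonzero coordinates.

**Lemma 4.3.** Let $s\ge L^9$, $t\le s$, $u\in\mathcal V_s$ and $v\in\mathcal V_t$. There is a vector $\tilde u$, of norm at most $L^3$ and with at most $4s/L^2$ nonzero coordinates, such that
$$\|T(\tilde u,v)-T(u,v)\|_\nu\le C/L.$$
If $t\ge L^8$, there are two vectors $\tilde u,\tilde v$ with these norm and support bounds such that
$$\|T(\tilde u,\tilde v)-T(u,v)\|_\nu\le C/L.$$

*Proof.* Let $D_u=\operatorname{diag}(u)$. Bounding the off-diagonal part by its Hilbert–Schmidt norm gives $\|D_u\Sigma_\ell D_u\|\le1/s+\mu$. Hence, for any vector $z$,
$$\|D_u\Sigma_\ell z\|^2\le(1/s+\mu)\langle\Sigma_\ell z,z\rangle.$$
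Since also $\|D_uz\|^2\le\|z\|^2/s$, we get
$$\sum_\ell\nu_\ell\|D_uH_\ell z\|^2\le C(1/s+\mu)\|z\|^2.$$

Form $\tilde u$ by keeping each coordinate of $u$ independently with probability $L^{-3}$, and multiplying the kept coordinates by $L^3$. Then $\mathbb E\tilde u=u$, $\mathbb E\|\tilde u\|^2\le L^3$ and $\|\tilde u\|\le L^3$. The expected size of its support is at most $s/L^2$. By Cauchy–Schwarz and independence,
$$\mathbb E\|T(\tilde u-u,z)\|_\nu^2\le L^3\sum_\ell\nu_\ell\|D_uH_\ell z\|^2\le CL^3(1/s+\mu)\|z\|^2 .$$
Taking $z=v$ and using Markov's inequality proves the first claim.

For the second, form $\tilde v$ independently in the same way. The same estimate gives
$$\mathbb E\|T(\tilde u,\tilde v-v)\|_\nu^2\le CL^6(1/t+\mu)\le CL^{-2}.$$
For a suitable $C$, the error bound and the two support bounds each fail with probability at most $1/4$. ∎

*Proof of Proposition 4.1.* Let $X$ have density $\delta$. With probability tending to one, $\operatorname{card}X\ge\delta n/2$.

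Order the coordinates of a unit vector by decreasing modulus, and group those with ranks in $[s,Ls)$, for $s=1,L,L^2,\dots\le n$. This splits the vector into at most $1+10/\gamma_0$ pieces, each in the corresponding $\mathcal V_s$. It therefore suffices to prove, for each pair of levels $t\le s$, that with probability tending to one
$$\|T(u,v)\|_\nu\le C\sqrt\delta\quad\text{for all }u\in\mathcal V_s,\ v\in\mathcal V_t\text{ supported in }X. \tag{4.3}$$
We use two tools.

*Nets.* For $1\le r\le L^3$ and $k\ge1$, the set of vectors of norm at most $r$ with at most $k$ nonzero coordinates contains a $1/n$-net of cardinality at most $n^{Ck}$. Fix such nets. By (4.2), replacing both arguments of $T$ by net points changes $T$ by at most $CL^3/n\le C/L$. Moreover, if $\|T(u',v')-T(u,v)\|_\nu\le C/L$ and $a=\operatorname{sign}T(u',v')$, then
$$\|T(u,v)\|_\nu\le\langle H(a)u,v\rangle+2C/L. \tag{4.4}$$

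*Concentration.* For a family $\mathcal E$ of subsets, let
$$d_T(X,\mathcal E)=\sup_{z\ge0,\ \|z\|\le1}\ \min_{X'\in\mathcal E}\ \sum_{i\in X\triangle X'}z_i.$$
Talagrand's inequality [16, Theorem 4.1.1] gives $\mathbb P(\mathcal E)\,\mathbb P(d_T(X,\mathcal E)\ge\lambda)\le e^{-\lambda^2/4}$. Suppose that $\mathbb P(\mathcal E)\ge1/2$, and take $\lambda=\delta\sqrt t$. The weights $u_i^2+v_i^2$ have Euclidean norm at most $2/\sqrt t$. Hence, outside an event of probability $2e^{-\delta^2t/4}$, every pair $u,v$ as in (4.3) admits $X'\in\mathcal E$ with
$$\|u-P_{X'}u\|^2+\|v-P_{X'}v\|^2\le2\delta. \tag{4.5}$$
If only $u$ is to be approximated, the exceptional probability is at most $2e^{-\delta^2s/4}$.

*Case 1: $s\le L^8$.* Here $\|T(u,v)\|_\nu\le\mu\|u\|_1\|v\|_1\le\mu Ls\le1/L\le\sqrt\delta$.

*Case 2: $s\ge L^9$ and $t\le s/L^2$.* The vector $v$ has at most $s/L$ nonzero coordinates. By the first part of Lemma 4.3 and (4.4), there is a deterministic family of at most $n^{Cs/L}$ pairs $(a,v')$, with $\|v'\|\le1$, such that every $u\in\mathcal V_s$ and $v\in\mathcal V_t$ satisfy
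$$\|T(u,v)\|_\nu\le\langle H(a)v',u\rangle+C/L$$
for some member of the family. For each member, let
$$\mathcal E=\{X':\|P_{X'}H(a)v'\|\le C\sqrt\delta\}.$$
This has probability at least $1/2$, since $\mathbb E\|P_Xz\|^2=\delta\|z\|^2$. Approximating $u$ as in (4.5) gives $\langle H(a)v',u\rangle\le C\sqrt\delta$. Thus (4.3) fails with probability at most $2n^{Cs/L}e^{-\delta^2s/4}$.

*Case 3: $s\ge L^9$ and $t\ge s/L$.* Now $t\ge L^8$ and $4s/L^2\le4t/L$. The second part of Lemma 4.3 gives a deterministic family of at most $n^{Ct/L}$ vectors $a$, such that every pair $u,v$ satisfies (4.4) for some member. For each member, let
$$\mathcal E=\{X':\|P_{X'}H(a)P_{X'}\|\le C\sqrt\delta\}.$$
This has probability at least $1/2$ by Lemma 4.2. By (4.5), $\langle H(a)u,v\rangle\le C\sqrt\delta$. Thus (4.3) fails with probability at most $2n^{Ct/L}e^{-\delta^2t/4}$.

Both failure probabilities tend to zero, because $\delta$ is fixed and $L=n^{\gamma_0/10}$. ∎

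### 4.2 The Lower Bound in Theorem 1.6

From now on the scales are regular, $j$ is large, and we write $S=S_j$, $h=h_j$. Let $\sigma$ be the probability measure with mass $\lambda_{j,k}/\omega_d$ at $\xi_{j,k}$. Put
$$N_*=\sum_{\ell\in\Lambda_j}N_\ell,\qquad\nu_\ell=N_\ell/N_*\quad(\ell\in\Lambda_j),\qquad r=\min\{\mathcal N_j,S^{d-\gamma}\}^{-1/d}.$$

Every cap of radius $r$ has $\sigma$-mass at most $Cr^d$. To see this, let $x$ be its centre and $P=\sum_{\ell\le1/(2r)}N_\ell R_\ell(\langle x,\cdot\rangle)$. Bernstein's inequality gives $R_\ell(\cos\theta)\ge1-\ell\theta$, so $P\ge P(x)/2$ on the cap. Exactness gives $\int P^2d\sigma=P(x)$. The mass is therefore at most $4/P(x)\le Cr^d$.

Partition the sphere into the Voronoi cells of a maximal $r$-separated set. There are $O(r^{-d})$ cells, each of mass $O(r^d)$, so at least $cr^{-d}$ of them have mass at least $cr^d$. Each cell is within distance $r$ of boundedly many cells and antipodal images of cells. We can thus keep $n\asymp r^{-d}$ cells of mass at least $cr^d$, in such a way that distances between points of different kept cells lie in $[r,\pi-r]$.

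Draw $x_i$ independently from $\sigma$ conditioned on the $i$-th kept cell. The unit vectors $e(x)=(\omega_d/N_*)^{1/2}(Y_{\ell,m}(x))_{\ell\in\Lambda_j,m}$ satisfy $\int ee^Td\sigma=I/N_*$. Hence
$$\sum_i\mathbb E\,e(x_i)e(x_i)^T\preceq Cr^{-d}N_*^{-1}I\preceq CI.$$

We now use the theorem of Marcus, Spielman and Srivastava [8, Theorem 1.4]. If independent, finitely supported random vectors satisfy $\sum\mathbb Ev_iv_i^T=I$ and $\mathbb E\|v_i\|^2\le1$, then $\|\sum v_iv_i^T\|\le4$ with positive probability. By adding deterministic vectors, the equality may be replaced by $\preceq$. We can therefore fix the $x_i$ so that the Gram matrix of the $e(x_i)$ has norm at most a constant $\kappa$.

This Gram matrix is $\sum_\ell\nu_\ell\Sigma_\ell$, where $\Sigma_\ell=(R_\ell(\langle x_i,x_k\rangle))_{i,k}$. Each $\Sigma_\ell$ is positive semidefinite with unit diagonal. By (2.1), its other entries have modulus at most
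$$C(Sr)^{-\eta}\le CS^{-\gamma\eta/d}\le n^{-\gamma_0}$$
for some $\gamma_0=\gamma_0(\gamma,d)>0$. Let $X$ be the set of points selected by Proposition 4.1.

For any spectrum with $g_1\le g\le g_2$, the matrix $\Gamma_j(X)-I$ is the restriction of $H(a)$ to $X$, where
$$a_\ell=N_*b_j^2(\ell)C_\ell/V_j.$$
Remark 3.2 gives $0\le a_\ell\le C$. Thus $\|\Gamma_j(X)-I\|\le C\sqrt\delta$ for all these spectra, while $\operatorname{card}X\ge c\delta r^{-d}$. Taking $\delta=c\varepsilon^2$ proves the lower bound. ∎

### 4.3 The Upper Bound in Theorem 1.6

Let $X$ satisfy $\|\Gamma_j(X)-I\|\le\varepsilon$ for every admissible spectrum. Put $w=S^{1-\beta}$ and $g_0=(g_1+g_2)/2$. Partition the sphere into the Voronoi cells of a maximal $1/(2h_{j+1})$-separated set. These cells have diameter at most $1/h_{j+1}$. Let $m_1\ge\dots\ge m_K\ge1$ be the numbers of points of $X$ in the occupied cells, so that $K\le Ch^d$.

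*Step 1: $m_1\le C(S/h)^{d-1}$.* Take $g\equiv g_0$, and integrate with respect to normalized surface measure. Orthogonality and Cauchy–Schwarz give $\int\rho_j^2\ge1/N_*$. Theorem 1.4 with $\beta=0$ and $M=1$ gives
$$\int_{\theta>t}\rho_j^2\le CS^{1-d}\int_t^\pi(h\theta)^{-2}d\theta\le\frac{C}{ht\,N_*}.$$
So $\int_{\theta\le t}\rho_j^2\ge1/(2N_*)$ when $t$ is a large constant multiple of $1/h$.

For every $y$ we have $\sum_{x\in X}\operatorname{Corr}^2(\beta_j(x),\beta_j(y))\le\|\Gamma_j(X)\|\le2$. Integrating over a cap of radius $2t$ centred in the first cell gives $m_1/(2N_*)\le Ch^{-d}$, as claimed.

*Step 2: an oscillating spectrum creates correlation.* There is a constant $\kappa_1\ge1$ with the following property. If $\kappa_1/h\le\theta,\theta'\le1$ and $|\theta-\theta'|\le1/h_{j+1}$, then
$$\Big|\sum_\ell b_j^2(\ell)\ell^{-\alpha}e^{-i\ell\theta}N_\ell R_\ell(\cos\theta')\Big|\ge c\,hS^{d-1-\alpha}(S\theta)^{-\eta}. \tag{4.6}$$
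To prove it, let $W_\ell=b_j^2(\ell)\ell^{-\alpha-\eta}N_\ell$ and $W=\sum W_\ell\asymp hS^{\eta-\alpha}$. By (2.2), the left side of (4.6) is at least
$$\frac{c_d}{2(\sin\theta')^\eta}\Big\{\Big|\sum W_\ell e^{i\ell(\theta'-\theta)}\Big|-\Big|\sum W_\ell e^{-i\ell(\theta+\theta')}\Big|-o(1)W\Big\},$$
where $o(1)\to0$ as $\kappa_1\to\infty$. The first modulus is at least $W\cos1$, because $|\ell-S|\,|\theta'-\theta|\le1$. The sequence $W_\ell$ has total variation at most $CW/h$, so summation by parts bounds the second modulus by $CW/\kappa_1$. This proves (4.6) for large $\kappa_1$.

*Step 3: counting.* Let $k_0=\lceil\kappa_2w^d\rceil$, with $\kappa_2$ a large constant, and let $k_0\le k\le K$. Among the first $k$ cells, choose at least $ck$ whose mutual distances exceed $\kappa_1/h$, and take a point of $X$ in each. By a volume comparison, two of these points, $x$ and $y$, are at distance
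$$\theta\le Ck^{-1/d}\le1/(2w).$$
The cell of $y$ contains at least $m_k$ points of $X$, and their distances $\theta'$ from $x$ satisfy the conditions of Step 2.

Fix $\chi_0\in C_c^\infty(0,\infty)$, independent of $j$, with $\chi_0(u/S)=1$ on $\Lambda_j$. Consider the four functions
$$g(u)=g_0\pm c_0\chi_0(u/S)\cos(u\theta),\qquad g(u)=g_0\pm c_0\chi_0(u/S)\sin(u\theta).$$
Since $\theta\le1/w$, they satisfy Assumption 1.2 for a small fixed $c_0>0$. Up to a constant factor, the real and imaginary parts of the sum in (4.6) are differences of the corresponding covariances. By Remark 3.2, the four values of $\rho_j^2(\theta')$ therefore add up to at least $c(S\theta)^{1-d}$.

For each of the four spectra, the row of $\Gamma_j(X)-I$ indexed by $x$ has Euclidean norm at most $\varepsilon$. Hence $4\varepsilon^2\ge cm_k(S\theta)^{1-d}$, which gives
$$m_k\le C\varepsilon^2S^{d-1}k^{-(d-1)/d}\qquad(k_0\le k\le K).$$
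Summing over $k$ and using Step 1,
$$\operatorname{card}X\le k_0m_1+C\varepsilon^2S^{d-1}K^{1/d}\le C\{(w/h)^d+\varepsilon^2\}S^{d-1}h .$$
This completes the proof of (1.4), and (1.5) follows. ∎

## 5 Appendix: Extremal Windows and Spectra

*Proof of Theorem 1.5, part 1.* Fix a smooth $\varphi:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$, $\pi/4$ on $[1/4,3/4]$, and $\pi/2$ near $1$. On $[S_{i-1},S_i]$ put
$$b_i(u)=\sin\varphi\Big(\frac{u-S_{i-1}}{h_i}\Big),\qquad b_{i-1}(u)=\cos\varphi\Big(\frac{u-S_{i-1}}{h_i}\Big),$$
with all other windows zero there. These windows satisfy Assumption 1.1. Fix a nonzero $\psi_0\in C_c^\infty(1/4,3/4)$ with $0\le\psi_0\le1/4$, and let $\psi(u)=\psi_0((u-S_{j-1})/h)$. On the support of $\psi$ we have $b_j=2^{-1/2}$.

Let $\kappa_3$ be a large constant. Within distance $C/S$ of $\theta$ there is an interval of angles $\theta'$, of length $2/S_{j-1}$, on which $S\sin\theta'\ge\kappa_3$. For each $\ell\in\Lambda_j$, the mean of $\cos^2\phi_\ell$ over this interval is at least $1/4$. We can therefore choose $\theta'$ in it with
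$$\sum_\ell\psi(\ell)\cos^2\phi_\ell(\theta')\ge\frac14\sum_\ell\psi(\ell)\ge ch.$$

For $0<w\le h$, define
$$p_w(u)=(1+w\theta')^{-M}\psi(u)\cos\phi_u(\theta').$$
Then $|p_w^{(k)}|\le C(1+w\theta')^{-M}(\theta'+1/h)^k\le Cw^{-k}$ for $k\le M$. If $\kappa_3$ is large enough, (2.2) gives, for $\zeta\in\{0,\alpha\}$,
$$\sum_\ell p_w(\ell)\ell^{-\zeta}N_\ell R_\ell(\cos\theta')\ge\frac{c\,hS^{d-1-\zeta}}{(S\sin\theta')^\eta(1+w\theta')^M}. \tag{5.1}$$

On $[S_{j-1},S_j]$, replace $b_j$ by $b_j^\pm=b_j\pm p_h$ and $b_{j-1}$ by $\{1-(b_j^\pm)^2\}^{1/2}$. Since $2^{-1/2}+1/4<1$, both systems satisfy Assumption 1.1, with uniform constants up to order $M$. By (5.1) with $\zeta=0$, one of the two reverses (1.2).

If $w_j=h$, use the same two systems with $g\equiv2$, and note that $(b_j^+)^2-(b_j^-)^2=2\sqrt2\,p_h$. If $w_j=S^{1-\beta}<h$, use the unperturbed windows with $g=2\pm p_{w_j}$; both spectra satisfy Assumption 1.2 with uniform constants. In either case the two covariances differ by a constant multiple of the sum in (5.1), with $\zeta=\alpha$ and $w=w_j$. By Remark 3.2, one of the two choices reverses (1.3). ∎

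*Proof of Theorem 1.5, part 2.* For nonnegative windows, Lemma 3.1 with $\alpha=0$ gives
$$\sum_\ell b_j(\ell)N_\ell\ge\sum_\ell b_j^2(\ell)N_\ell\ge c\mathcal N_j.$$
Let $\kappa_4\ge2\pi$ be a large constant. If $S\theta\le\kappa_4$, take $\theta'=0$.

Otherwise choose $\theta'\in[\theta,\theta+2\pi/S]$ with $\phi_S(\theta')\in2\pi\mathbb Z$. Then $\theta'\le2\theta\le1/h_{j+1}$, provided the constant in $\theta\le c/h$ is small. Thus $\cos\phi_\ell(\theta')\ge\cos1$ for every $\ell\in\Lambda_j$, and (2.2) gives $R_\ell(\cos\theta')\ge c(S\theta')^{-\eta}$ throughout the band. Both $\Psi_j$ and $\rho_j$ combine these values with nonnegative weights, so both reverse inequalities follow. ∎
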